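\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\WC}{\mathrm{WC}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}

\begin{document}

\title{Oracle Inequalities for the Weighted Logistic Lasso:\\
An Elementary Proof and a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Gao, Zhang and Li gave non-asymptotic bounds for the $\ell_1$-estimation
error and the squared prediction error of the weighted Lasso in sparse logistic
regression, using empirical process theory. We give a one-page proof whose only
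probabilistic tool is Hoeffding's inequality for a scalar average. It needs no
condition on the sample size, allows a smaller tuning parameter and gives a higher
confidence level. One constant has to be corrected: an example with two covariates
shows that the original statement is false in general, because it evaluates the
curvature of the loss at too small a radius. We prove the theorem in full generality
with the radius that the original argument supports. We also prove it with the stated
constant whenever its $\ell_1$ bound is at most $1/L$, where $L$ bounds the covariates.
\end{abstract}

\section{Introduction}

Classification problems in genetics and other fields often have many more covariates
than observations, although only a few covariates matter. The Lasso of
\cite{Tibshirani1996} exploits this sparsity through an $\ell_1$ penalty, and the
weighted Lasso lets the penalty vary from one coefficient to another.

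Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$X\in\mathbb{R}^p$ is a row vector and $Y\in\{0,1\}$. The logistic model is
\begin{equation}\label{eq:model}
P(Y=1\mid X)=\pi(X\beta^*),\qquad \pi(t):=\frac{e^t}{1+e^t},
\end{equation}
and the average log-likelihood is
$\ell(\beta):=n^{-1}\sum_{i=1}^n\{Y_iX_i\beta-\log(1+e^{X_i\beta})\}$.
The main result of \cite{Huang2021}, their Theorem 2.1, bounds the error of the
weighted Lasso in this model under a restricted eigenvalue condition on the
\emph{population} matrix $\Sigma:=\E(X^TX)$. We refer throughout to the arXiv version
of that paper.

Bounds of this kind have been proved in two ways. The first controls the supremum of
an empirical process, see \cite{Geer2008}, \cite{Bunea2008} and \cite{Blazere2014}.
\cite{Huang2021} take this route and use McDiarmid's inequality, the symmetrization
theorem, the contraction theorem and a maximal inequality. The second controls only
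the score at $\beta^*$, see \cite{Bach2010}, \cite{HuangZhang2012} and
\cite{Kwemou2016}. It is more elementary, but it puts the eigenvalue condition on the
observed design and measures the prediction error on the sample. The sample Gram
matrix can be compared with $\Sigma$ entry by entry, as in \cite{Greenshtein2004} and
\cite{Geer2009}. However, transferring the eigenvalue condition in this way requires
the sparsity times $\sqrt{\log p/n}$ to be small, and the theorem has no such
hypothesis.

We follow the second route without transferring the eigenvalue condition. The
entrywise comparison costs a term quadratic in the $\ell_1$ error, and this term is
multiplied by the curvature of the loss. Since
\begin{equation}\label{eq:key}
t\,\pi'(t)=\frac{t}{2+e^t+e^{-t}}\le\frac{t}{4+t^2}\le\frac14\qquad(t\ge0),
\end{equation}
the curvature cancels one power of the error, and the penalty absorbs what is left.
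Absorbing a squared $\ell_1$ term into the penalty is a known device, see
\cite{Loh2015}, where a side constraint bounds the radius and the sample size must be
large relative to that radius. The observation we add is that \eqref{eq:key} makes the
absorption possible at every radius and every sample size. Our contributions are the
following.
\begin{itemize}
\item We prove the oracle inequalities from Hoeffding's inequality, which is a special
case of the first of the four tools listed above. No supremum of a process and no
preliminary localization of the estimator is needed, and a single computation gives
both error bounds under both eigenvalue conditions.
\item We show that the curvature constant stated in \cite{Huang2021} is not valid in
general. It is valid when the $\ell_1$ bound is small, and it is always valid after
division by a factor linear in the signal size. A factor of that order is necessary.
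\end{itemize}

Section 2 states the oracle inequalities and compares them with the original ones.
Section 3 discusses the curvature constant. Section 4 contains the proofs, and
Section 5 is a summary.

\section{Weighted Lasso Estimates and Oracle Inequalities}

\subsection{Weighted $\ell_1$-penalized logistic regression}

Let $\lambda>0$ and $W={\rm diag}\{w_1,\dots,w_p\}$, where the weights are positive,
with minimum $\wmin$ and maximum $\wmax$. A weighted Lasso estimate is any
\begin{equation}\label{eq:lasso}
\hat\beta\in\underset{\beta\in\mathbb{R}^p}{\rm argmin}\,
\{-\ell(\beta)+\lambda\|W\beta\|_1\}.
\end{equation}
The score is $\dot\ell(\beta)=n^{-1}\sum_{i=1}^nX_i^T\{Y_i-\pi(X_i\beta)\}$. Taking
one-sided derivatives of the objective in each coordinate gives the KKT conditions
\begin{equation}\label{eq:kkt}
|\dot\ell_j(\hat\beta)|\le\lambda w_j,\qquad
\dot\ell_j(\hat\beta)\hat\beta_j=\lambda w_j|\hat\beta_j|,\qquad j=1,\dots,p,
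\end{equation}
and therefore
\begin{equation}\label{eq:first}
\dot\ell(\hat\beta)^T(\beta^*-\hat\beta)\le\lambda(\|W\beta^*\|_1-\|W\hat\beta\|_1).
\end{equation}

\subsection{Oracle inequalities}

We keep the two assumptions of \cite{Huang2021}, with constants $L,B>0$.
\begin{itemize}
\item \textbf{Assumption 1}: $\max_{i,j}|X_{ij}|\le L$ almost surely.
\item \textbf{Assumption 2}: $\beta^*\in\Lambda:=\{\beta:\|\beta\|_1\le B\}$.
\end{itemize}
Put $H:=\{j:\beta_j^*\ne0\}$, $d^*:=|H|$ and $\|W_H\|_2^2:=\sum_{j\in H}w_j^2$. A
subscript $H$ or $H^c$ denotes restriction to those coordinates. For a measurement
error level $\varepsilon\ge0$, the weighted cone set is
\[
\WC(3,\varepsilon):=\{b\in\mathbb{R}^p:
\|W_{H^c}b_{H^c}\|_1\le3\|W_Hb_H\|_1+\varepsilon\}.
\]
The next two conditions, from \cite{Bunea2008} and \cite{Huang2021} respectively, are
variants of the restricted eigenvalue condition of \cite{Bickel2009}. The notation of
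\cite{Huang2021} varies on the order of the parameters. As in their proof, $3$ is the
cone constant and $k>0$ is the eigenvalue constant.

\begin{definition}[Stabil Condition]
$S(3,\varepsilon,k)$ holds if $b^T\Sigma b\ge k\|b_H\|_2^2-\varepsilon$ for all
$b\in\WC(3,\varepsilon)$.
\end{definition}

\begin{definition}[Weighted Stabil Condition]
$WS(3,\varepsilon,k)$ holds if $b^T\Sigma b\ge k\|W_Hb_H\|_2^2-\varepsilon$ for all
$b\in\WC(3,\varepsilon)$.
\end{definition}

The curvature constant at radius $R$ is
\[
s(R):=\frac{\pi'(LR)}{2}=\frac{e^{LR}}{2(1+e^{LR})^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. Suppose that $WS(3,\varepsilon_n,k)$ holds and put
$D=d^*$, or that $S(3,\varepsilon_n,k)$ holds and put $D=\|W_H\|_2^2$. Let $A\ge1$ and
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{5LA}{\wmin}\sqrt{\frac{2\log(2p)}{n}}.
\end{equation}
On an event of probability at least $1-(2p)^{-2A^2}$, the following statements hold
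with $s=s(R)$, simultaneously for all $R\ge\max\{B,\|\hat\beta\|_1\}$.

1. $\hat\beta-\beta^*\in\WC(3,0)$ and $\|\hat\beta\|_1\le3B\wmax/\wmin$. In
particular, every $R\ge3B\wmax/\wmin$ is allowed.

2. The $\ell_1$-estimation error satisfies
\begin{equation}\label{eq:l1}
\|\hat\beta-\beta^*\|_1\le
\frac{2\lambda D}{sk\wmin}+\frac{2s}{\lambda\wmin}\,\varepsilon_n=:\rho(s).
\end{equation}

3. If $X^*$ is a copy of $X$ independent of the data and $\E^*$ integrates over $X^*$
alone, then
\begin{equation}\label{eq:pred}
\E^*\{X^*(\hat\beta-\beta^*)\}^2\le\frac{3\lambda^2D}{s^2k}+3\varepsilon_n.
\end{equation}
\end{theorem}

\textbf{Remark 1}: Theorem 2.1 of \cite{Huang2021} has $20$ in place of $5$ in
\eqref{eq:lambda}, the probability $1-(2p)^{-A^2}$, the set $\WC(3,\varepsilon_n/2)$,
and the right-hand sides
\begin{equation}\label{eq:original}
\frac{2\lambda D}{sk\wmin}+\frac{\lambda+2s}{\lambda\wmin}\,\varepsilon_n
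\qquad\text{and}\qquad
\frac{3\lambda^2D}{s^2k}+\Big(\frac{2\lambda}{s}+3\Big)\varepsilon_n .
\end{equation}
For a given $s$, Theorem~\ref{thm:main} is at least as strong in each of these
respects.

\textbf{Remark 2}: Their statement takes $s=s(B)$, while their argument supports
$s=s(B^*)$, where $B^*$ is a constant with
$B^*\ge\{B(4\wmax+\wmin)+\varepsilon_n\}/\wmin$. Indeed, their Step 3 bounds the
intermediate linear predictor by $LB^*$ and then minimizes the curvature over
$[-LB,LB]$ only. The related Theorem 3.8 of \cite{Blazere2014} does use an enlarged
radius. Theorem~\ref{thm:main} always allows $s(B^*)$, and it allows $s(B)$ whenever
$\hat\beta\in\Lambda$. Section 3 treats $s(B)$ without the latter condition.

\textbf{Remark 3}: The event in Theorem~\ref{thm:main} does not involve $W$ or
$\lambda$. Both may therefore depend on the data in any way, provided the hypotheses
hold for their realized values. The model \eqref{eq:model} is used only through
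$\E\dot\ell(\beta^*)=0$, which holds for any minimizer $\beta^*$ of the expected
logistic loss over $\mathbb{R}^p$.

\section{The Curvature Constant}

The proof of Theorem~\ref{thm:main} also gives bounds in terms of $s(B)$.

\begin{theorem}\label{thm:curv}
Under the hypotheses of Theorem~\ref{thm:main} and on the same event, \eqref{eq:l1}
and \eqref{eq:pred} hold

(a) with $s=s(B)$, provided that $\rho(s(B))\le1/L$;

(b) with $s=2s(B)/(1+4LB\wmax/\wmin)$, without any further condition.
\end{theorem}

By (a), the theorem of \cite{Huang2021} is true with its stated constant as soon as
its own $\ell_1$ bound is at most $1/L$. For fixed $L$ and large $n$, this covers every
setting in which that bound tends to zero. The next example shows that some proviso is
needed, so the unrestricted statement cannot be proved.

\begin{proposition}\label{prop:counter}
Let $p=2$, $L=A=1$, $0\le\varepsilon_n\le1$ and $X=(1,Z)$, with $Z$ uniform on
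$\{1/2,1\}$. In model \eqref{eq:model} take
\[
\beta^*=(B,0)^T,\qquad (w_1,w_2)=(5/3,\,1/3),\qquad \lambda=16\,s(B),
\]
and let $n$ be so large that \eqref{eq:lambda} holds with $20$ in place of $5$. Then
$S(3,\varepsilon_n,1/10)$ and $WS(3,\varepsilon_n,9/250)$ hold. In both cases the
quantities \eqref{eq:original} with $s=s(B)$ are below $2700$ and $22000$
respectively, for every $B>0$. Yet with probability at least $7/8$,
\[
\|\hat\beta-\beta^*\|_1\ge B\qquad\text{and}\qquad
\E^*\{X^*(\hat\beta-\beta^*)\}^2\ge B^2/10 .
\]
\end{proposition}

These weights satisfy the normalization $\sum_jw_j=p$ of \cite{Huang2021}. For
$B\ge2700$ both of their bounds fail with probability at least $7/8$, whereas they are
asserted to hold with probability at least $3/4$. Replacing $s(B)$ by $s(B)/c$ with
$c\ge1$ raises the $\ell_1$ bound to at most $2700c$, so any valid $c$ is at least
$B/2700$. Hence, for fixed weights, the factor linear in $B$ in
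Theorem~\ref{thm:curv}(b) cannot in general be replaced by one of smaller order. The
example uses unequal weights, and we do not decide whether the proviso in (a) is needed
for the ordinary Lasso.

\section{Proofs}

\subsection{The Proof of Theorem~\ref{thm:main}}

We quote one result, a case of Theorem 2 of \cite{Hoeffding1963}.

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeffding}
If $U_1,\dots,U_n$ are independent and take values in $[-1,1]$, then
$P\{|n^{-1}\sum_{i=1}^n(U_i-\E U_i)|>t\}\le2e^{-nt^2/2}$ for all $t>0$.
\end{lemma}

Write $\tau:=A\sqrt{2\log(2p)/n}$, $\hat\Sigma:=n^{-1}\sum_{i=1}^nX_i^TX_i$ and
\[
b:=\hat\beta-\beta^*,\qquad x:=\|W_Hb_H\|_1,\qquad y:=\|W_{H^c}b_{H^c}\|_1,\qquad
q:=b^T\Sigma b=\E^*(X^*b)^2 .
\]

\subsubsection*{Step 1: Bound the score and the Gram matrix}

Each of the $p+p^2$ entries of $\dot\ell(\beta^*)/L$ and $(\hat\Sigma-\Sigma)/L^2$ is
an average of independent $[-1,1]$-valued variables, minus its mean. By
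Lemma~\ref{lem:hoeffding} with $t=2\tau$, the event
\begin{equation}\label{eq:event}
\max_j|\dot\ell_j(\beta^*)|\le2L\tau,\qquad
\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le2L^2\tau
\end{equation}
fails with probability at most $2(p+p^2)(2p)^{-4A^2}\le(2p)^{2-4A^2}\le(2p)^{-2A^2}$.
The rest of the argument is deterministic and takes place on this event.

\subsubsection*{Step 2: Show that $\hat\beta-\beta^*\in\WC(3,0)$}

Let $m_i:=\int_0^1\pi'(X_i\beta^*+tX_ib)\,dt$, so that
$\pi(X_i\hat\beta)-\pi(X_i\beta^*)=m_iX_ib$. We use only two properties of the number
$s>0$:
\begin{equation}\label{eq:two}
s\le\min_im_i\qquad\text{and}\qquad sL\|b\|_1\le1/4 .
\end{equation}
Both hold for $s=s(R)$. Indeed, $X_i\beta^*$ and $X_i\hat\beta$ lie in $[-LR,LR]$,
where $\pi'\ge\pi'(LR)=2s$. Also $\|b\|_1\le2R$, so
$sL\|b\|_1\le LR\,\pi'(LR)\le1/4$ by \eqref{eq:key}.

The first property and \eqref{eq:first} give the usual basic inequality (compare
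Lemma 1 of \citealp{HuangZhang2012}):
\[
s\,b^T\hat\Sigma b\le\frac1n\sum_{i=1}^nm_i(X_ib)^2
=\{\dot\ell(\beta^*)-\dot\ell(\hat\beta)\}^Tb
\le\dot\ell(\beta^*)^Tb+\lambda(\|W\beta^*\|_1-\|W\hat\beta\|_1).
\]
The second property, with \eqref{eq:event} and \eqref{eq:lambda}, gives
\[
\dot\ell(\beta^*)^Tb+s\,b^T(\Sigma-\hat\Sigma)b
\le2L\tau\|b\|_1\,(1+sL\|b\|_1)\le\frac52L\tau\|b\|_1\le\frac\lambda2\|Wb\|_1 .
\]
Adding the two displays, we obtain
\begin{equation}\label{eq:basic}
0\le sq\le\frac\lambda2\|Wb\|_1+\lambda(\|W\beta^*\|_1-\|W\hat\beta\|_1).
\end{equation}
Since $\|Wb\|_1\le\|W\hat\beta\|_1+\|W\beta^*\|_1$, it follows that
$\|W\hat\beta\|_1\le3\|W\beta^*\|_1$, and so $\|\hat\beta\|_1\le3B\wmax/\wmin$. Since
$\|Wb\|_1=x+y$ and $\|W\beta^*\|_1-\|W\hat\beta\|_1\le x-y$, it also follows that
\begin{equation}\label{eq:cone}
sq+\frac\lambda2\,y\le\frac{3\lambda}2\,x .
\end{equation}
Thus $y\le3x$, which completes part 1.

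\subsubsection*{Step 3: Apply either Stabil Condition}

The Cauchy--Schwarz inequality gives both $x^2\le d^*\|W_Hb_H\|_2^2$ and
$x^2\le\|W_H\|_2^2\|b_H\|_2^2$. As $b\in\WC(3,0)\subset\WC(3,\varepsilon_n)$, either
condition yields $x^2\le D(q+\varepsilon_n)/k$. Using \eqref{eq:cone} and then
$2\sqrt{uv}\le u+v$ with $u=s(q+\varepsilon_n)$ and $v=\lambda^2D/(sk)$, we get
\[
\max\Big\{\frac\lambda2(x+y),\ \frac{sq}{3}\Big\}\le2\lambda x-sq
\le\frac{\lambda^2D}{sk}+s\varepsilon_n .
\]
The bound on the first term gives \eqref{eq:l1}, because $\wmin\|b\|_1\le x+y$. The
bound on the second term is \eqref{eq:pred}. \qed

\subsection{The Proof of Theorem~\ref{thm:curv}}

Steps 2 and 3 prove \eqref{eq:l1} and \eqref{eq:pred} for every $s>0$ that satisfies
\eqref{eq:two}. Put $r:=L\|b\|_1$. As in \cite{Bach2010}, we use
$|(\log\pi')'|=|1-2\pi|\le1$, which gives $\pi'(a+u)\ge\pi'(a)e^{-|u|}$. Together with
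$e^{-r}\le1/(1+r)$, this yields
\[
m_i\ge\pi'(LB)\int_0^1e^{-tr}\,dt\ge\frac{2s(B)}{1+r}.
\]
Since $2s(B)\le1/4$, both parts of \eqref{eq:two} hold whenever $0<s\le2s(B)/(1+r)$.

Part 1 of Theorem~\ref{thm:main} gives $r\le4LB\wmax/\wmin$, which proves (b). For (a)
it suffices to show that $r\le1$. Otherwise $c:=(1+r)/2$ satisfies $1<c<r$, and
\eqref{eq:l1} with $s=s(B)/c$ gives the contradiction
\[
r\le L\rho(s(B)/c)\le cL\rho(s(B))\le c .
\]
This proves (a). \qed

\subsection{The Proof of Proposition~\ref{prop:counter}}

Here $H=\{1\}$, $\E Z=3/4$ and $\E Z^2=5/8$. For every $b\in\mathbb{R}^2$,
\begin{equation}\label{eq:square}
b^T\Sigma b=\frac{b_1^2}{10}+\frac58\Big(b_2+\frac65b_1\Big)^2\ge\frac{b_1^2}{10}
=\frac{9}{250}(w_1b_1)^2 .
\end{equation}
This gives the two Stabil Conditions, each with $D/k=250/9$. As $\lambda/s(B)=16$, the
quantities \eqref{eq:original} equal $8000/3+27\varepsilon_n/8<2700$ and
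$64000/3+35\varepsilon_n<22000$.

If $\hat\beta_1>0$, then \eqref{eq:kkt} gives $\dot\ell_1(\hat\beta)=5\lambda/3$ and
$\dot\ell_2(\hat\beta)\le\lambda/3$, so that
\[
\lambda\le\dot\ell_1(\hat\beta)-2\dot\ell_2(\hat\beta)
=\frac1n\sum_{i:\,Z_i=1}\{\pi(X_i\hat\beta)-Y_i\}
\le\frac1n\,\#\{i:Z_i=1,\ Y_i=0\}.
\]
The right-hand side has mean $1/\{2(1+e^B)\}$, while
$\lambda=8e^B/(1+e^B)^2\ge4/(1+e^B)$. Markov's inequality gives
$P(\hat\beta_1>0)\le1/8$. On the complementary event $|\hat\beta_1-\beta_1^*|\ge B$.
This is the first lower bound, and \eqref{eq:square} then gives the second. \qed

\section{Summary}

For bounded covariates, the oracle inequalities of the weighted logistic Lasso follow
from the concentration of $p+p^2$ scalar averages. Curvature times radius is at most
$1/4$ for the logistic loss, so the cost of replacing the sample Gram matrix by its
expectation is at most a quarter of the usual bound on the score term. The curvature
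must in general be taken at an enlarged radius, or be divided by a factor linear in
$B$. The value $s(B)$ stated by \cite{Huang2021} is valid when $\hat\beta\in\Lambda$ or
when the $\ell_1$ bound is at most $1/L$, and it can fail otherwise.

\end{document}
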